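# An Asymptotic Sufficiency Principle for Quantized Inference with Dependent Sensors and Weak Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** When sensors with conditionally dependent observations must quantize their data, reducing the data to sufficient statistics can increase the risk. This paper identifies statistics that can take their place when a fixed number of sensors collect $n$ i.i.d. vector samples and the parameter is within order $n^{-1/2}$ of a known value. The model is assumed to be differentiable in quadratic mean, with a positive joint density and maximal correlations below one. The statistics are sample averages of the iterated conditional expectations of the score, up to depth $k$. We show that quantizing them is asymptotically at least as good as optimally quantizing a fraction $1-1/C_k(1/\rho)^2$ of the raw samples, where $C_k$ is the Chebyshev polynomial and $\rho<1$ measures the dependence. The same statistics work for every prior, bounded loss and fusion rule, and for every budget from one bit to $o(n)$ bits. For two sensors the fraction is sharp. With two sensors, a scalar parameter and fixed $\rho\in(0,1)$, order $\log(1/\epsilon)$ numbers per sensor give efficiency $1-\epsilon$. In worst-case Gaussian problems this many linear statistics are necessary, even for one-bit detection. We also show that, in Gaussian networks, the full hierarchy is the smallest linear reduction that is lossless for all design problems with a prescribed fusion rule.

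## I. Introduction

The value of a sufficient statistic is that it can be computed before the decision problem is known. It serves every prior and every loss, and it is often of much lower dimension than the data. A sensor network needs such a reduction even more than a single observer does, because its quantizers must be designed jointly. For conditionally independent observations, local sufficient statistics do the job [1], [2]. For dependent observations, quantizer design is NP-hard [3], and optimal quantizers can be complicated even for two scalar Gaussian sensors [4].

Xu, Zhu and Chen [1] showed that, under dependence, quantizing globally sufficient statistics can be strictly suboptimal. They proved that a reduction $T_1$ at the first sensor is structurally optimal, meaning that it does not raise the minimum risk, whenever
$$p(\mathbf x_1,\mathbf x_2,\theta)=g(\mathbf x_1)f(T_1(\mathbf x_1),\mathbf x_2,\theta),$$
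and they asked for more general conditions. This factorization makes $T_1$ retain everything that one sensor knows about the other's data. It permits no reduction when, for example, the noises are jointly Gaussian with an invertible cross-covariance.

This leaves a constructive question: *given a general model with dependent sensors, which few numbers should each sensor compute before it quantizes, and how much is lost by doing so?*

We answer it in the weak-signal regime, for regular i.i.d. models with a positive joint density and maximal correlations below one. Each sensor forms its conditional expectation of the score, then its expectation of the other sensors' expectations, and so on up to depth $k$. It averages these functions over its $n$ samples and discards everything else. Our main result, Theorem 3, states that for messages of $o(n)$ bits, quantizing these averages is asymptotically at least as good as quantizing $e_kn$ raw samples, where
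$$e_k=1-\frac1{C_k(1/\rho)^2}.\tag{1}$$
For two sensors, $\rho$ is their maximal correlation. If $\rho=1/2$ and the parameter is scalar, three numbers per sensor give efficiency at least $675/676$, whatever the prior, loss and fusion rule. The statistics need not be globally sufficient, even asymptotically.

The closest earlier work on general dependent models is the theory of zero-rate inference on finite alphabets. Amari and Han [5] analyzed inference from marginal types; see also [6]. Optimal error exponents were found in [7], [8], and Watanabe [9] obtained the second-order term among type-based schemes. Those results concern Fisher information or error exponents. Here the criterion is an arbitrary Bayesian risk, the budget may be a single bit, and the competing quantizers are unrestricted. Le Cam's comparison of experiments has been applied to distributed testing with independent servers [10]. Gaussian limits for separately processed correlated data also arise from invariance principles [11], [12], and the last part of Theorem 3 is in that spirit.

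Several ingredients have known origins. Simulation with shared randomness is a standard way to compare information structures in teams [13]. Iterated conditional expectations appear in regression [14] and in quadratic coordination problems [15], [16]. The quantity $1-e_k$ is the sharp worst-case bound on the relative squared error of the conjugate gradient method [17]; our result shows that the same number governs nonlinear quantized problems. Other borrowed ideas are credited where they are used.

Section II defines the model and the statistics. Section III treats Gaussian networks, where the comparisons are exact. Section IV proves the main theorem. Section V gives lower bounds for two sensors, and Section VI concludes.

## II. Decentralized Inference with Weak Signals

### A. Observation Model

There are $K\ge2$ sensors. One sample $X=(X_1,\dots,X_K)$ has standard Borel components and law $P_\theta$, $\theta\in\mathbb R^d$. (A model defined only near $\theta_0$ may be extended arbitrarily.) Sensor $i$ observes the $i$th components of $n$ independent samples $X^{(1)},\dots,X^{(n)}$. The parameter is
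$$\theta=\theta_0+h/\sqrt n,$$
where $\theta_0$ is known and $h$ has prior $\pi$.

Write $P=P_{\theta_0}$. Let $H$ be the Hilbert space of zero-mean functions in $L^2(P)$, and let $H_i$ be the subspace of functions of $x_i$. Let $E_i$ and $E_{-i}$ denote conditional expectation under $P$ given $X_i$ and given $X_{-i}=(X_j)_{j\ne i}$, respectively. We assume the following.

- **(A1)** The model is differentiable in quadratic mean at $\theta_0$, with score $s$. We put $s_h=h^{\mathsf T}s\in H$.
- **(A2)** $P$ has a positive density with respect to the product of its marginals.
- **(A3)** There is $\rho_*<1$ such that $\|E_{-i}f\|\le\rho_*\|f\|$ for all $i$ and $f\in H_i$.

Conditions (A2) and (A3) hold for every fully supported law on finite alphabets. They also hold for nonsingular Gaussian laws and their local transformations, because the maximal correlation of Gaussian vectors is their largest canonical correlation.

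Sensor $i$ applies a quantizer $\gamma_i$ and sends a message $U_i$ with $L_i$ possible values. The fusion center outputs $\varphi(U_1,\dots,U_K)$, and the Bayesian risk is $E\,\ell(h,\varphi(U_1,\dots,U_K))$. We require
$$0\le\ell(h,\cdot)\le\bar\ell(h),\qquad \int\bar\ell\,d\pi<\infty.$$
A *design problem* consists of $\pi$, $\ell$ and the $L_i$, with $\varphi$ either prescribed or optimized. Statements hold in both cases unless one is specified. Minimum risks are understood as infima.

Shared or private randomness that is independent of $h$ and the data cannot lower a minimum risk, since it can be fixed at a value that does at least as well as the average. We therefore use it freely.

### B. Iterated Scores

Define nested subspaces of $H_i$ by
$$V_i^{(1)}=\{E_is_h:h\in\mathbb R^d\},\qquad V_i^{(k+1)}=\sum_{j=1}^K E_iV_j^{(k)}.\tag{2}$$
The dimension of $V_i^{(k)}$ is at most $d\sum_{j=0}^{k-1}(K-1)^j$. For $K=2$ and $d=1$, the space $V_1^{(k)}$ is spanned by the first $k$ terms of
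$$E_1s,\quad E_1E_2s,\quad E_1E_2E_1s,\quad\dots$$
Put $\Delta_n(f)=n^{-1/2}\sum_{j=1}^nf(X^{(j)})$.

**Definition 1.** The *depth-$k$ statistic* $T_{i,n}$ of sensor $i$ is the list of values $\Delta_n(f)$ over a basis of $V_i^{(k)}$. We identify it with the element of $V_i^{(k)}$ satisfying $\langle T_{i,n},f\rangle=\Delta_n(f)$ for all $f\in V_i^{(k)}$.

To measure dependence, form the external direct sums $\mathbf H=\bigoplus_iH_i$ and $\mathbf V^{(k)}=\bigoplus_iV_i^{(k)}$. Define $J:\mathbf H\to H$ by $J\mathbf f=\sum_if_i$, and let $\Sigma=J^*J$. Since $J^*g=(E_ig)_i$,
$$J^*s_h\in\mathbf V^{(1)},\qquad \Sigma\mathbf V^{(k)}\subseteq\mathbf V^{(k+1)}.\tag{3}$$
Choose constants $0<a\le b$ with
$$aI\preceq\Sigma\preceq bI,\qquad\text{and set}\qquad \rho=\frac{b-a}{b+a}.\tag{4}$$
Such constants exist. By (A3), $\|J\mathbf f\|^2\ge\|(I-E_{-i})f_i\|^2\ge(1-\rho_*^2)\|f_i\|^2$ for each $i$, so $a=(1-\rho_*^2)/K$ and $b=K$ are admissible. For two sensors we take $a=1-\rho$ and $b=1+\rho$, with $\rho$ the maximal correlation.

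Finally, put
$$q=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad \alpha_k=\frac{1-q^{2k}}{1+q^{2k}},\qquad e_k=\alpha_k^2 .$$
For $\rho>0$ we have $q+q^{-1}=2/\rho$ and $C_k(1/\rho)=(q^k+q^{-k})/2$. Thus $e_k$ agrees with (1), and $1-e_k\le4q^{2k}$. For independent sensors, $\rho=0$ and $e_1=1$.

## III. Data Reduction in Gaussian Networks

Let $Z$ be the centered Gaussian process on $H$ with $E\,Z(f)Z(g)=\langle f,g\rangle$. Write $Z+g$ for the process $f\mapsto Z(f)+\langle f,g\rangle$. In the *Gaussian network with signal $s_h$*, sensor $i$ observes the restriction of $G=Z+s_h$ to $H_i$. A *linear reduction* retains only the restriction to a closed subspace $V_i\subseteq H_i$.

In this section $H$ may be any separable Hilbert space, the $H_i$ any closed subspaces with orthogonal projections $E_i$, and $h\mapsto s_h$ any linear map. This covers every Gaussian location model whose means lie in the range of its covariance matrix.

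### A. Reduction to a Finite Depth

Call an operator on $\mathbf H$ *local* if it has the form $A\mathbf f=(A_if_i)_i$. The next lemma is the source of (1). Its exponential weights are of the kind used by Combes and Thomas [18].

**Lemma 1.** *Under (4), for each $k\ge1$ there is a local self-adjoint operator $A$ with range in $\mathbf V^{(k)}$ such that*
$$A\Sigma A\preceq\Sigma,\qquad AJ^*s_h=\alpha_kJ^*s_h\quad\text{for all }h.\tag{5}$$

*Proof.* If $a=b$, take the projection onto $\mathbf V^{(k)}$. Otherwise, put $\mathbf V^{(0)}=\{0\}$. For $1\le j\le k$, let $\Pi_j$ project onto $\mathbf V^{(j)}\ominus\mathbf V^{(j-1)}$, and let $\Pi_{k+1}$ project onto $(\mathbf V^{(k)})^\perp$. These projections are local.

By (3) and self-adjointness, $\Pi_l\Sigma\Pi_j=0$ when $|l-j|\ge2$. Write $\Sigma=\Sigma_0+N$, where $\Sigma_0=\sum_j\Pi_j\Sigma\Pi_j$. Conjugation by the unitary $\sum_j(-1)^j\Pi_j$ maps $\Sigma$ to $\Sigma_0-N$. Hence $\Sigma_0-N\preceq bI$.

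Let $D=\sum_{j=1}^{k+1}q^{2(k+1-j)}\Pi_j$. Then
$$\begin{aligned}
D^{-1/2}(D\Sigma+\Sigma D)D^{-1/2}&=2\Sigma_0+(q+q^{-1})N\\
&=\frac{2b}{b-a}(\Sigma_0+N)-\frac{2a}{b-a}(\Sigma_0-N)\succeq0 .
\end{aligned}$$
Set $A=(I-D)(I+D)^{-1}$. It vanishes on $(\mathbf V^{(k)})^\perp$ and equals $\alpha_kI$ on $\mathbf V^{(1)}$. Moreover,
$$\Sigma-A\Sigma A=2(I+D)^{-1}(D\Sigma+\Sigma D)(I+D)^{-1}\succeq0.\qquad\blacksquare$$

**Theorem 1.** *Consider a Gaussian network satisfying (4). In every design problem, the minimum risk using $(V_i^{(k)})_i$ with signal $s_h$ is at most the minimum risk using the full observations with signal $\alpha_ks_h$.*

Thus the reduction costs at most a fraction $1-e_k$ of the signal-to-noise ratio, regardless of the observation dimensions and the number of bits.

*Proof.* Let $Z_0$ be an independent standard Gaussian process on $\mathbf H$, shared by the sensors. Define
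$$\hat G(\mathbf f)=G(JA\mathbf f)+Z_0\big((\Sigma-A\Sigma A)^{1/2}\mathbf f\big).$$
If only the $i$th component of $\mathbf f$ is nonzero, then $JA\mathbf f\in V_i^{(k)}$. So sensor $i$ can compute $\hat G(\mathbf f)$ from its reduced data and $Z_0$.

By (5), $\hat G$ has mean $\alpha_k\langle s_h,J\mathbf f\rangle$ and covariance operator $\Sigma$. This is the joint law of the full observations with signal $\alpha_ks_h$. Any quantizers for that network can now be applied, with the same fusion rule. $\blacksquare$

### B. The Minimal Lossless Linear Reduction

Let $V_i^{(\infty)}$ be the closure of $\bigcup_kV_i^{(k)}$.

**Theorem 2.** *In a Gaussian network, a linear reduction $(V_i)_i$ preserves the minimum risk in every design problem with a prescribed fusion rule if and only if $V_i\supseteq V_i^{(\infty)}$ for all $i$.*

Condition (4) is not needed. The hierarchy stops at the local sufficient statistics both for independent sensors and for identical sensors. For Gaussian location models, Theorem 2 therefore covers the example $\mathbf X_1=\mathbf X_2$, which falls outside the factorization condition of [1].

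*Proof.* By (3), the projection $A$ onto $\bigoplus_iV_i^{(\infty)}$ commutes with $\Sigma$. It satisfies (5) with $1$ in place of $\alpha_k$, so the proof of Theorem 1 gives sufficiency.

For necessity we use a quadratic team problem, following an idea of [15], [16]. Take $h\sim\mathcal N(0,I_d)$. Let $\mathcal G_i$ and $\mathcal G_i'$ be the $\sigma$-fields of the full and reduced data at sensor $i$. Fix $v\in\mathbb R^d$ and sensors $i_1,\dots,i_r$, and put
$$Y_0=v^{\mathsf T}h,\qquad Y_j=E[Y_{j-1}\mid\mathcal G_{i_j}].$$
For $\epsilon>0$, minimize
$$\sum_{j=1}^r\epsilon^jE(z_j-z_{j-1})^2\quad\text{over } z_j\in L^2(\mathcal G_{i_j}),\quad\text{with } z_0=Y_0.\tag{6}$$
This functional is continuous and strongly convex, so it has a unique minimizer $z^\epsilon$.

Each finite-valued approximation to $z^\epsilon$ defines a design problem: a sensor sends the values of its own $z_j$, the fusion rule passes them on, and the risk is (6). By hypothesis, the infimum of (6) is therefore unchanged when each $z_j$ is restricted to the closed subspace $L^2(\mathcal G'_{i_j})$. Uniqueness gives $z_j^\epsilon\in L^2(\mathcal G'_{i_j})$.

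With $z_{r+1}=z_r$, the first-order conditions are
$$z_j-E[z_{j-1}\mid\mathcal G_{i_j}]=\epsilon\,E[z_{j+1}-z_j\mid\mathcal G_{i_j}].$$
At $\epsilon=0$ this system is triangular with identity diagonal, hence boundedly invertible. Thus $z_j^\epsilon\to Y_j$ in $L^2$ as $\epsilon\to0$, and $Y_r$ is $\mathcal G'_{i_r}$-measurable.

Write $Sh=s_h$. The norm given by $E\,G(f)^2=\|f\|^2+|S^*f|^2$ is equivalent to that of $H$, and Gaussian conditional expectations are linear projections. So $Y_r=G(f)$ for some $f\in V_{i_r}$. Let $W_i\subseteq V_i$ be the span of all $f$ obtained in this way with $i_r=i$. The normal equations give
$$E[v^{\mathsf T}h\mid\mathcal G_i]=G\big(E_iS(I+S^*E_iS)^{-1}v\big),$$
$$E[G(f)\mid\mathcal G_i]=G(f'),\qquad f'=E_if+E_iSS^*(f-f').$$
The first shows that $V_i^{(1)}\subseteq W_i$. The second then shows that $E_iW_j\subseteq W_i$. By (2), $V_i^{(k)}\subseteq W_i\subseteq V_i$ for all $k$. $\blacksquare$

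## IV. Data Reduction with General Dependent Observations

We return to the model of Section II, with $\theta=\theta_0+h/\sqrt n$ throughout. Let $R_n(m)$ be the minimum risk when the quantizers act on the first $m$ raw samples. Let $R_n'(k)$ be the minimum risk when they act on the depth-$k$ statistics of all $n$ samples. Clearly $R_n'(k)\ge R_n(n)$.

**Theorem 3.** *Assume (A1)–(A3), and fix $\pi$ and $\bar\ell$. The loss, fusion rule and message sizes may depend on $n$, provided that $\log L_i=o(n)$ for $i=1,\dots,K-1$.*

1. *For every $k\ge1$,*
$$\limsup_{n\to\infty}\big[R_n'(k)-R_n(\lfloor e_kn\rfloor)\big]\le0.\tag{7}$$
2. *For every $k\ge1$,*
$$\limsup_{n\to\infty}\big[R_n'(k)-R_n(n)\big]\le\int\bar\ell(h)\min\{1,(1-\alpha_k)\|s_h\|\}\,d\pi(h).\tag{8}$$
*In particular, $R_n'(k_n)-R_n(n)\to0$ whenever $k_n\to\infty$, however slowly.*
3. *If the design problem does not depend on $n$, then $R_n(n)$ converges to the minimum risk $R_G$ of the Gaussian network built from $H$, $H_i$ and $s_h$.*

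The central limit theorem shows that the sensors can imitate the Gaussian network. The difficulty is the opposite direction, since quantizers of raw data may use the order of the samples, parities, or any other feature. We first find what such quantizers can reveal. We then use the statistics to generate artificial raw data on which those quantizers behave in the same way.

### A. Limits of Arbitrary Quantizers

Let $m=m_n$ be $n$ or $\lfloor e_kn\rfloor$. A sequence of laws $Q_n$ has *local score* $g\in H$ if
$$\sqrt m\big(\sqrt{dQ_n}-\sqrt{dP}\big)\to\tfrac12g\sqrt{dP}\quad\text{in }L^2 .$$
This holds for $Q_n=(1+\lambda_n/\sqrt m)P$ if $\lambda_n\to g$ in $H$ and $\|\lambda_n\|_\infty=o(\sqrt m)$. By (A1), $P_{\theta_0+h/\sqrt n}$ has local score $s_h$ for the first choice of $m$ and $\alpha_ks_h$ for the second.

Fix any sequence of quantizers of $m$ raw samples obeying the size constraint of Theorem 3. Let $F_n$ be a $[0,1]$-valued function of their messages, regarded as a function of the samples.

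Under $P^m$, tightness gives a subsequence along which $F_n$ and the values of $\Delta_m$ on an orthonormal basis of $H$ converge jointly in law. Since $\Delta_m$ is an $L^2$ isometry, along this subsequence
$$(F_n,\Delta_m(f_1),\dots,\Delta_m(f_r))\Rightarrow(F,Z(f_1),\dots,Z(f_r))$$
for every finite list $f=(f_1,\dots,f_r)$ in $H$. Lemmas 2 and 3 refer to such a subsequence. Define
$$\psi(Z)=E[F\mid Z],\qquad \Psi(g)=E\,\psi(Z+g)=E\big[\psi(Z)\exp(Z(g)-\tfrac12\|g\|^2)\big].$$
The total variation bound for Gaussian shifts gives
$$|\Psi(g)-\Psi(g')|\le\min\{1,\|g-g'\|\}.\tag{9}$$

If $Q_n$ has local score $g$, then $Q_n^m$ is contiguous to $P^m$ and
$$\log(dQ_n^m/dP^m)=\Delta_m(g)-\tfrac12\|g\|^2+o_P(1)$$
[19, Lemma 3.10.11]. Le Cam's third lemma [19, Theorem 3.10.7] then gives, for bounded continuous $\omega$,
$$E_{Q_n^m}\big[F_n\,\omega(\Delta_m(f))\big]\to E\big[\psi(Z+g)\,\omega((Z+g)(f))\big].\tag{10}$$

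Let $H_+=H_1+\dots+H_K$, which is closed by (4).

**Lemma 2.** *The function $\psi$ has a version that depends only on the restriction of $Z$ to $H_+$.*

The proof introduces a hidden variable in the sense of [20]. The estimate (12) is a one-way, first-order form of the inequality of Hadar, Liu, Polyanskiy and Shayevitz [21] for correlated bits.

*Proof.* Fix $i<K$ and write a sample as $(x,y)=(x_i,x_{-i})$. By (A2), $P$ has a positive density $p$ with respect to the product $P_i\otimes P_{-i}$ of these two marginals. On quadruples $w=(x_+,x_-,y_+,y_-)$ define
$$\kappa(dw)=\tfrac12\min_{\xi,\eta=\pm1}p(x_\xi,y_\eta)\;(P_i^2\otimes P_{-i}^2)(dw).$$
The image of $\kappa$ under each map $w\mapsto(x_\xi,y_\eta)$ is at most $P/2$. So for measurable $c$ with $|c|\le1$, there is $\zeta_c\in H$ with $|\zeta_c|\le1/2$ such that
$$\int f\zeta_c\,dP=\frac14\int c(w)\sum_{\xi,\eta=\pm1}\xi\eta\,f(x_\xi,y_\eta)\,\kappa(dw),\qquad f\in L^1(P).\tag{11}$$

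*Step 1: $\Psi$ is invariant under translation by $\zeta_c$.* Let $g\in H$ be bounded, and put $Q_t=(1+(g+t\zeta_c)/\sqrt m)P$ for $0\le t\le1$. For large $m$ we have $Q_t\ge P/2$.

A sample from $Q_t$ can therefore be generated as $(x_\xi,y_\eta)$, where $\xi,\eta$ are independent uniform signs and $W=(x_+,x_-,y_+,y_-)$ is independent of them. The law of $W$ is $\kappa$ plus a remainder. The remainder is carried by a separate copy of the degenerate quadruples $(x,x,y,y)$, where we set $c=0$. By (11),
$$E[c(W)\xi\eta\mid X]=\zeta_c\,dP/dQ_t .$$
Generating all $m$ samples independently in this way, we obtain
$$\frac d{dt}E_{Q_t^m}F_n=m^{-1/2}E\Big[F_n\sum_{j=1}^mc(W_j)\xi_j\eta_j\Big].$$

The message $U_i$ is a function of $(W^m,\xi^m)$, and $F_n$ is a function of $(U_i,W^m,\eta^m)$. Hence $\xi_j$ may be replaced by $\bar\xi_j=E[\xi_j\mid U_i,W^m]$. By the Cauchy–Schwarz inequality and the independence of the $\eta_j$, the derivative is at most $(m^{-1}\sum_jE\bar\xi_j^2)^{1/2}$ in absolute value. Pinsker's inequality and the independence of the $\xi_j$ give, in nats,
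$$\sum_jE\bar\xi_j^2\le2\sum_jI(\xi_j;U_i,W^m)\le2I(\xi^m;U_i\mid W^m)\le2\log L_i .$$
Therefore
$$|E_{Q_1^m}F_n-E_{Q_0^m}F_n|\le\sqrt{2(\log L_i)/m}\to0.\tag{12}$$

By (10), $\Psi(g+\zeta_c)=\Psi(g)$, and by (9) this extends to all $g\in H$. The translations preserving $\Psi$ form a closed group, and $t\zeta_c=\zeta_{tc}$ for $|t|\le1$. So this group contains the closed linear span of all the $\zeta_c$, for all $i<K$.

*Step 2: this span contains $H_+^\perp$.* Suppose $f\in H$ is orthogonal to every $\zeta_c$. For each $i<K$, the alternating sum in (11) vanishes $\kappa$-almost everywhere, hence $(P_i^2\otimes P_{-i}^2)$-almost everywhere. Fixing a suitable $(x_-,y_-)$ gives
$$f=f_i(x_i)+r_i(x_{-i})\quad\text{a.e.},$$
with $f_i$ and $r_i$ measurable.

Let $[\,\cdot\,]_M$ denote clipping to $[-M,M]$. Clipping is odd and $1$-Lipschitz, so $|[f_i]_M+[r_i]_M|\le|f|$. By (A3),
$$(1-\rho_*^2)\operatorname{Var}[f_i]_M\le\|(I-E_{-i})[f_i]_M\|^2\le\|f\|^2 .$$
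Express the variance using two independent copies and let $M\to\infty$. Fatou's lemma gives $f_i\in L^2(P)$.

For each $i<K$, the function $f-\sum_{j<K}f_j$ is almost everywhere free of $x_i$. By (A2) and Fubini's theorem, it is a function of $x_K$ alone. Centering the terms shows that $f\in H_+$, which proves the claim.

*Step 3: conclusion.* By Steps 1 and 2, $\Psi(g)=\Psi(g_+)$, where $g_+$ is the projection of $g$ onto $H_+$. Let $\psi_+$ be the conditional expectation of $\psi(Z)$ given $Z|_{H_+}$. Then
$$E\big[\psi_+\exp(Z(g)-\tfrac12\|g\|^2)\big]=\Psi(g_+)=\Psi(g).$$
The variables $\exp Z(g)$ span a dense subspace of $L^2(\sigma(Z))$, so $\psi(Z)=\psi_+$ almost surely. $\blacksquare$

### B. Regenerating Raw Data from the Statistics

Fix $k$ and $t\in(0,1)$, and let $A$ be as in Lemma 1. Define $B:H\to H$ by $BJ\mathbf f=tJA\mathbf f$ on $H_+$ and $B=0$ on $H_+^\perp$. It has finite rank, and $\|B\|\le t$ by (5).

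Let $\chi=(\chi_1,\dots,\chi_r)$ be orthonormal eigenvectors of $B^*B$ for its nonzero eigenvalues $\beta_l\in(0,t^2]$. Put
$$\omega(z)=\prod_{l=1}^r(1-\beta_l)^{-1/2}\exp\Big(-\frac{\beta_lz_l^2}{2(1-\beta_l)}\Big).$$
This function is bounded and uniformly continuous, and $E\,\omega(Z(\chi))=1$. Weighting the law of $Z$ by $\omega(Z(\chi))$ gives a centered Gaussian process $Z'$ with
$$\operatorname{Var}Z'(f)=\|f\|^2-\|Bf\|^2.\tag{13}$$

By (A3), the operator $M_i=E_i(I-E_{-i})$ on $H_i$ satisfies $M_i\succeq(1-\rho_*^2)I$. Define
$$\Lambda\mathbf v=\sum_i(I-E_{-i})M_i^{-1}v_i,\qquad \mathbf v\in\mathbf V^{(k)} .$$
Since $E_j(I-E_{-i})=0$ for $j\ne i$, we have $J^*\Lambda\mathbf v=\mathbf v$.

For large $n$, the sensors proceed as follows.

1. Using shared randomness, they draw complete samples $\tilde X^{(1)},\dots,\tilde X^{(m)}$ with density proportional to $\omega(\Delta_m(\chi))$ with respect to $P^m$. They also draw independent uniform labels $I_1,\dots,I_m\in\{1,\dots,K\}$.
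2. Sensor $i$ computes $v_i=tA_iT_{i,n}$ and the function $g_i=[M_i^{-1}v_i]_{m^{1/4}}$.
3. For each $j$ with $I_j=i$, sensor $i$ draws $x'$ from the $P$-conditional law of $X_i$ given $X_{-i}=\tilde X_{-i}^{(j)}$. It replaces $\tilde X_i^{(j)}$ by $x'$ with probability
$$Km^{-1/2}\big(m^{1/4}+g_i(x')\big)\in[0,2Km^{-1/4}].$$

Call the resulting samples $\hat X$. Each sensor computes its part of $\hat X$ from its own statistic and randomness independent of the data. The functions $M_i^{-1}v_i$ lie in a fixed finite-dimensional space, so jointly measurable versions can be used.

**Lemma 3.** *For each $h$, when the statistics are computed under $\theta=\theta_0+h/\sqrt n$,*
$$E_hF_n(\hat X)\to\Psi(t\alpha_ks_h).$$

*Proof.* Let $p_n(\mathbf v)$ be the expectation of $F_n(\hat X)$ when Step 2 uses a given vector $\mathbf v\in\mathbf V^{(k)}$. Consider any deterministic sequence $\mathbf v_n\to\mathbf v$.

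First run the procedure with $\tilde X$ drawn from $P^m$, without the weight. The pairs $(\tilde X^{(j)},\hat X^{(j)})$ are then i.i.d. Given $I_j=i$, adding the accepted and rejected cases shows that $\hat X^{(j)}$ has $P$-density
$$1+Km^{-1/2}(g_i-E_{-i}g_i).$$
Its unconditional law is thus $Q_n=(1+\lambda_n/\sqrt m)P$, where $\lambda_n=\sum_i(I-E_{-i})g_i$. We have $\lambda_n\to\Lambda\mathbf v$ in $H$ and $\|\lambda_n\|_\infty\le2Km^{1/4}$. So $Q_n$ has local score $\Lambda\mathbf v$.

The change in $\Delta_m(\chi_l)$ caused by Step 3 has mean $\langle\chi_l,\lambda_n\rangle$. Its variance is at most
$$E\big(\chi_l(\hat X^{(1)})-\chi_l(\tilde X^{(1)})\big)^2\le8Km^{-1/4},$$
because the original and proposed samples both have law $P$. Hence the change converges in probability to $\langle\chi_l,\Lambda\mathbf v\rangle$.

Now restore the weight. Its normalizing constant tends to $1$ by the central limit theorem. By the uniform continuity of $\omega$ and (10),
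$$\begin{aligned}
p_n(\mathbf v_n)&=E_{Q_n^m}\big[F_n\,\omega\big(\Delta_m(\chi)-\langle\chi,\Lambda\mathbf v\rangle\big)\big]+o(1)\\
&\to E\big[\psi(Z+\Lambda\mathbf v)\,\omega(Z(\chi))\big]=E\,\psi(Z'+\Lambda\mathbf v).
\end{aligned}\tag{14}$$

Under $\theta_0+h/\sqrt n$, Le Cam's third lemma shows that $\mathbf T_n=(T_{i,n})_i$ converges in law to the vector $\mathbf T$ defined by $\langle\mathbf T,\mathbf f\rangle=G(J\mathbf f)$ for $\mathbf f\in\mathbf V^{(k)}$. Here $G$ has signal $s_h$ and is taken independent of $Z'$. Since (14) holds for every convergent sequence and $0\le p_n\le1$, the extended continuous mapping theorem gives
$$E_h\,p_n(tA\mathbf T_n)\to E\,\psi(Z'+t\Lambda A\mathbf T).$$

By Lemma 2, only the restriction of this last process to $H_+$ matters. At $f=J\mathbf f$ its value is
$$Z'(f)+t\langle A\mathbf T,\mathbf f\rangle=Z'(f)+G(Bf).$$
This is a Gaussian process linear in $f$. It has mean $t\alpha_k\langle s_h,f\rangle$ by (5) and variance $\|f\|^2$ by (13). On $H_+$ it therefore has the law of $Z+t\alpha_ks_h$. $\blacksquare$

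*Proof of Theorem 3.* Choose quantizers of $m$ raw samples, and a fusion rule if it is not prescribed, with risk within $1/n$ of $R_n(m)$. Apply the same quantizers and fusion rule to $\hat X$. This randomized system uses only the depth-$k$ statistics, so its risk is at least $R_n'(k)$.

Fix $h$ with $0<\bar\ell(h)<\infty$, and take $F_n=\ell(h,\varphi(U_1,\dots,U_K))/\bar\ell(h)$. Every subsequence has a further subsequence to which Lemma 3 applies. Along it, the conditional risk of the new system tends to $\bar\ell(h)\Psi(t\alpha_ks_h)$. By (10), that of the raw system tends to $\bar\ell(h)\Psi(\alpha s_h)$, where $\alpha=\lim\sqrt{m/n}$. By (9), the upper limit of the difference along the full sequence is at most
$$\bar\ell(h)\min\{1,(\alpha-t\alpha_k)\|s_h\|\}.$$
Integrate using the reverse Fatou lemma, and let $t\uparrow1$. The choice $\alpha=\alpha_k$ gives (7), and $\alpha=1$ gives (8). The statement about $k_n$ follows because $R_n'(k)$ is nonincreasing in $k$ and the right side of (8) tends to zero.

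For part 3, the Gaussian network can run the same procedure with $\mathbf T$ in place of $\mathbf T_n$. Thus (8) holds with $R_G$ in place of $R_n'(k)$. Letting $k\to\infty$ gives $\liminf R_n(n)\ge R_G$.

Conversely, any quantizer in the Gaussian network can be approximated in probability under $h=0$ by quantizers whose cells are finite unions of boxes in finitely many orthonormal coordinates $G(f)$. By absolute continuity, the approximation holds under each $h$. Apply these quantizers to the corresponding $\Delta_n(f)$. Weak convergence and dominated convergence give $\limsup R_n(n)\le R_G$. $\blacksquare$

### C. Examples

**Example 1.** Let $X_i=\theta+N_i$ for $i=1,2$, with $\theta_0=0$ and Laplace noises joined by a Gaussian copula. That is, $N_i=F_L^{-1}(\Phi(Y_i))$, where $F_L$ and $\Phi$ are the standard Laplace and normal distribution functions and $(Y_1,Y_2)$ is standard bivariate normal with correlation $\rho\in(0,1)$. The square root of the density is locally Lipschitz with square-integrable gradient, so (A1) holds. Conditions (A2) and (A3) are inherited from $(Y_1,Y_2)$.

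Put $y_i=\Phi^{-1}(F_L(x_i))$. The function $E_is$ is the marginal score $\operatorname{sgn}y_i$. Iterating the Gaussian conditional expectation shows that $V_i^{(k)}$ is spanned by
$$\operatorname{sgn}y_i\quad\text{and}\quad 2\Phi\Big(\frac{\rho^jy_i}{\sqrt{1-\rho^{2j}}}\Big)-1,\qquad 1\le j<k .$$
Each sensor therefore averages the outputs of one hard limiter and $k-1$ progressively softer limiters. For $\rho=1/2$, one, two and three limiters guarantee efficiencies $3/4$, $48/49$ and $675/676$.

**Example 2.** Let $P_\theta(x_1,x_2)=(1+\theta x_1x_2)/4$ on $\{\pm1\}^2$, with $\theta_0=0$. Every $V_i^{(k)}$ is zero, so the statistics are constant and far from globally sufficient. Theorem 3 says that $o(n)$ bits are asymptotically useless here, in agreement with [21].

With $\epsilon n$ bits, however, each sensor can send its first $\epsilon n$ samples. The fusion center can then distinguish $h=0$ from $h=1$ with a fixed advantage. Hence the condition $\log L_i=o(n)$ cannot be replaced by any positive rate.

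## V. Limits on Data Reduction

The lower bounds use two-sensor location models $X\sim\mathcal N(\theta\boldsymbol\mu,\Sigma)$ with scalar $\theta$ and $\theta_0=0$. In this section $\Sigma$ is a nonsingular matrix with identity diagonal blocks, so (A1)–(A3) hold. *Linear statistics* are fixed linear functions of each sensor's normalized sample sum.

We say that such statistics have *efficiency* $e\in(0,1]$ on a class of design problems if (7) holds for them, with $e$ in place of $e_k$, for every problem in the class. The normalized sum of $n$ samples has law $\mathcal N(h\boldsymbol\mu,\Sigma)$. That of $\lfloor en\rfloor$ samples tends in total variation to $\mathcal N(\sqrt e\,h\boldsymbol\mu,\Sigma)$. So efficiency $e$ requires the reduced data from the first law to do as well as any quantizers applied to the second.

### A. Sharpness of the Efficiency

**Theorem 4.** *For every $\rho\in(0,1)$ and $k\ge1$, there is a two-sensor Gaussian location model with maximal correlation $\rho$ in which the depth-$k$ statistics have no efficiency above $e_k$. This holds already on the class of binary detection problems with fixed finite message alphabets and optimized fusion.*

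*Proof.* Put $w_0=w_k=2^{-1/2}$ and $w_j=1$ for $0<j<k$. Let $(Y_0,\dots,Y_k)$ have mean $(\theta,0,\dots,0)$ and covariance $\Sigma=I+N$, where the only nonzero entries of $N$ are
$$N_{j-1,j}=N_{j,j-1}=\frac{\rho}{2w_{j-1}w_j}.$$
Give the even coordinates to sensor 1 and the odd ones to sensor 2. Since $Nw=\rho w$ with $w$ positive, $\|N\|=\rho$, and this is the maximal correlation.

Here $E_1s=Y_0$ and $E_2s=0$. Each further conditional expectation raises the index by at most one. So the depth-$k$ statistics depend only on $Y_0,\dots,Y_{k-1}$.

Let $\Omega=\Sigma^{-1}$. The Fisher information of the full vector is $\Omega_{00}$. That of its first $k$ coordinates is $\Omega_{00}-\Omega_{0k}^2/\Omega_{kk}$.

By the Chebyshev recurrence, the vector $v_j=(-1)^jw_jC_j(1/\rho)$ satisfies $(\Sigma v)_j=0$ for $j<k$. It is thus proportional to the last column of $\Omega$, so $|\Omega_{0k}|/\Omega_{kk}=1/C_k(1/\rho)$. Reversal symmetry gives $\Omega_{kk}=\Omega_{00}$. The first $k$ coordinates therefore have information $e_k\Omega_{00}$.

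For equally likely $h\in\{0,1\}$, the reduced system has error probability at least $\Phi(-\sqrt{e_k\Omega_{00}}/2)$. Sufficiently fine quantizers of $\lfloor en\rfloor$ raw samples approach $\Phi(-\sqrt{e\,\Omega_{00}}/2)$, which is smaller if $e>e_k$. $\blacksquare$

### B. The Number of Linear Statistics

In these models one linear statistic per sensor is globally sufficient, and two are both locally and globally sufficient. Under quantization, no bounded number is enough for all models, however the statistics are chosen.

**Theorem 5.** *For every $\rho\in(0,1)$ there is $c_\rho>0$ with the following property. For every $k\ge1$, there is a two-sensor Gaussian location model with maximal correlation $\rho$ in which any linear statistics, at most $k$ of them at sensor 1, have efficiency at most $1-c_\rho^{\,k}$. This holds already on the class of binary detection problems with arbitrary two-point priors, one bit per sensor and optimized fusion.*

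Together with Theorem 3, this shows that for fixed $\rho$ the worst-case number of linear statistics needed for efficiency $1-\epsilon$ is $\Theta(\log(1/\epsilon))$. The proof uses a Gaussian analogue of the error-exponent geometry in [7].

*Proof.* Let each sensor observe a vector in $\mathbb R^{k+1}$, with
$$\Sigma=\begin{pmatrix}I&-\Gamma\\-\Gamma&I\end{pmatrix},\qquad \Gamma=\operatorname{diag}(\rho_0,\dots,\rho_k),\qquad \rho_j=\rho j/k .$$
Take $\boldsymbol\mu=(\mu,\mu)$, where $\mu=(k+1)^{-1/2}(1,\dots,1)$. Adding statistics can only help. So we may assume that the retained data are the projection onto $V=\nu^\perp\times\mathbb R^{k+1}$ for a unit vector $\nu$. Let $h\boldsymbol\mu'$ and $\Sigma'$ be their mean and covariance, and write $|x|_*^2=x^{\mathsf T}\Sigma'^{-1}x$ on $V$.

*Step 1: a direction that the reduction misses.* Put $\lambda_0=(1-\rho)/20$ and
$$y(\lambda)=((1+\lambda)I-\Gamma)^{-1}\mu,\qquad \eta=\max_{\lambda_0\le\lambda\le2\lambda_0}|\nu^{\mathsf T}y(\lambda)| .$$
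The polynomial $p(\lambda)=\nu^{\mathsf T}y(\lambda)\prod_j(1+\lambda-\rho_j)$ has degree at most $k$, and $|p|\le2^{k+1}\eta$ on $[\lambda_0,2\lambda_0]$. A polynomial of degree at most $k$ bounded by $1$ on $[-1,1]$ is bounded by $(2|u|)^k$ at real $|u|\ge1$. Hence $|p|\le(6/\lambda_0)^k2^{k+1}\eta$ on $[-1,0]$.

On the other hand, for $j$ with $|\nu_j|\ge(k+1)^{-1/2}$,
$$|p(\rho_j-1)|=\frac{|\nu_j|}{\sqrt{k+1}}\Big(\frac\rho k\Big)^kj!\,(k-j)!\ge\frac{(\rho/6)^k}{k+1}.$$
It follows that
$$\eta\ge(\rho\lambda_0/288)^k.\tag{15}$$

*Step 2: a gap between two distances.* Fix the maximizing $\lambda$ and set
$$y=y(\lambda),\quad \mathbf y=(y,y),\quad r=\lambda\|y\|,\quad \delta^2=\mathbf y^{\mathsf T}\Sigma\mathbf y,\quad \sigma^2=\frac2{1-\rho}.$$
We have $\delta^2=\frac2{k+1}\sum_j\frac{1-\rho_j}{(1+\lambda-\rho_j)^2}$ and $\lambda\le(1-\rho_j)/10$. These give $0<r\le0.1$ and $1.2\le\delta\le\sigma$. The definition of $y$ and the Cauchy–Schwarz inequality give
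$$\boldsymbol\mu^{\mathsf T}\mathbf y=\delta^2+2r\|y\|\le\sigma\delta.\tag{16}$$

The concave function
$$\Xi(z)=2\boldsymbol\mu^{\mathsf T}z-z^{\mathsf T}\Sigma z-2r(\|z_1\|+\|z_2\|)$$
has zero gradient at $\mathbf y$ and value $\delta^2$ there. Thus $\Xi(z)\le\delta^2-(1-\rho)\|z-\mathbf y\|^2$. Define
$$\delta'=\min\{|x-\boldsymbol\mu'|_*:x\in V,\ \|x_1\|\le r,\ \|x_2\|\le r\}.$$
Since $|x-\boldsymbol\mu'|_*^2=\max_{z\in V}[2(\boldsymbol\mu-x)^{\mathsf T}z-z^{\mathsf T}\Sigma z]$, the minimax theorem gives $\delta'^2=\max_V\Xi\le\delta^2-(1-\rho)\eta^2$. Hence
$$\delta-\delta'\ge\frac{(1-\rho)\eta^2}{2\sigma}.\tag{17}$$

Suppose the statistics have efficiency $e=\alpha^2$, with $0<\alpha\le1$, and put $r'=\delta-(1-\alpha)\sigma$. We claim that
$$r'\le\max\{\delta',1.1\}.\tag{18}$$
This gives $1-e\ge1-\alpha\ge\sigma^{-1}\min\{\delta-\delta',0.1\}$, and the theorem then follows from (15) and (17). Assume from now on that (18) fails.

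*Step 3: a one-bit test on the full data.* Test $h=0$ against $h=\tau>0$ from $Y\sim\mathcal N(\alpha h\boldsymbol\mu,\Sigma)$. Sensor $i$ sends $1$ if $y^{\mathsf T}Y_i>\tau r\|y\|$, and the fusion center uses the OR rule. The false alarm probability is at most $2\exp(-\tau^2r^2/2)$.

A miss implies $\mathbf y^{\mathsf T}Y\le2\tau r\|y\|$. By (16), this threshold is at least $\tau r'$ standard deviations below the mean. So the miss probability is at most $\exp(-\tau^2r'^2/2)$.

Choose prior probabilities proportional to $\exp(\tau^2r^2/2)$ and $\exp(\tau^2r'^2/2)$. By the assumed efficiency, for every $\tau$ there are one-bit quantizers of the reduced data and a fusion rule $\varphi$ whose false alarm and miss probabilities satisfy
$$P_F\le4\exp(-\tau^2r^2/2),\qquad P_M\le4\exp(-\tau^2r'^2/2).\tag{19}$$

*Step 4: no such system exists.* Consider the open ellipsoids
$$B_0=\{x\in V:|x|_*<r\},\qquad B_1=\{x\in V:|x-\boldsymbol\mu'|_*<r'\}.$$
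Label a local point $x_i$ by a bit that quantizer $i$ takes on at least half the volume of the unit ball around $\tau x_i$. For any fixed $x\in B_0$ and all large $\tau$, the rule $\varphi$ decides $h=0$ on the labels of $x$. Otherwise $P_F\ge\exp(-\tau^2|x|_*^2/2-O(\tau))$, contrary to (19). Likewise, it decides $h=\tau$ on the labels of any fixed point of $B_1$. We apply these facts to finitely many points, all chosen independently of $\tau$.

The projections of $B_0$ and $B_1$ on the space of sensor $i$ are Euclidean balls of radii $r\le0.1$ and $r'>1.1$. Their centers are at distance at most $1$. So each component of a point of $B_0$ is also the corresponding component of a point of $B_1$.

Suppose two points of $B_0$ differ in just one component and have different labels there. That sensor has only two messages, so $\varphi$ must decide $h=0$ whenever the other sensor sends the label of the common component. This is impossible, because that component also belongs to a point of $B_1$. The two points therefore have the same pair of labels.

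Since $\delta'<r'$, there is $x^*\in B_1$ with $\|x_1^*\|<r$ and $\|x_2^*\|<r$. Choose $z,z'\in B_0$ with $z_1=x_1^*$ and $z_2'=x_2^*$. As $B_0$ is open and connected, $z$ and $z'$ are joined in $B_0$ by finitely many steps that each change one component. The pair of labels is constant along this path.

Hence $x^*$ has the same labels as $z$, and $\varphi$ decides $h=0$ on them. This contradicts $x^*\in B_1$ and proves (18). $\blacksquare$

## VI. Conclusion and Discussions

For weak signals in models satisfying (A1)–(A3), and messages of $o(n)$ bits, data reduction can be separated from quantizer design even though the sensors are dependent. The sensors need only average the iterated conditional expectations of the score. These functions are determined by the model alone, and the efficiency lost by stopping at depth $k$ is at most $1/C_k(1/\rho)^2$. For two sensors this bound is attained.

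The main theorem is asymptotic and local, and it concerns parallel networks. The minimality statement of Theorem 2 uses prescribed fusion rules. For optimized fusion, our lower bounds are the worst-case results of Theorems 4 and 5.

Three questions remain. Theorems 3 and 5 determine the order $\log(1/\epsilon)$ for two sensors, but not its constant. For $K\ge3$, our bound on the number of statistics grows exponentially with the depth, and we do not know whether this growth is necessary. Finally, (A2) is used only in Lemma 2, so any weakening of it there would extend the main theorem to models with hard constraints between sensors.
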